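\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Perm}{Perm}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\WD}{\mathrm{WD}}
\newcommand{\ot}{\otimes}
\newcommand{\Gauss}[1]{\mathcal G^{#1\times #1}}
\newcommand{\Usub}[2]{U(#1)^{#2\times #2}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\title{Permanent of random matrices from polarization:\\ a short proof of the moment lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
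\maketitle

\begin{abstract}
Let $M$ be a $k\times k$ matrix of independent standard complex Gaussians. Nezami showed that $\EE|\Perm(M)|^{2t}\geq \frac{13}{8}\,k!^{2t}t!^{2k}/(kt)!$ for integers $k,t\geq4$, with a companion bound for $k,t\geq 3$. The original proof uses plethysm, the Cauchy identity, Kostka numbers, and computer calculations. {\bf (1)} We give a short proof of both bounds that can be checked by hand. Averaging over the rows or columns of a grid becomes a substitution in polynomials, and we apply this substitution to five polynomials of degree at most four. {\bf (2)} We derive Nezami's expansion formula for the moments, both for Gaussian matrices and for submatrices of Haar random unitary matrices, in a few lines each. The only outside tools are textbook facts.
\end{abstract}

\tableofcontents

\section{Introduction}

The even moments of the determinant of a Gaussian matrix are given by a product formula. No comparable formula is known for the permanent,
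\[
\Perm(M)=\sum_{\pi\in S_k}\prod_{i=1}^k M_{i,\pi(i)}.
\]
Much of the interest in its distribution comes from boson-sampling~\cite{AA}, where output probabilities are squared moduli of permanents of submatrices of a random unitary matrix. See~\cite{KL} for recent work on the anti-concentration question raised there.

Write $\Gauss k$ for the ensemble of $k\times k$ matrices with independent standard complex Gaussian entries, and $\Usub dk$ for the leading $k\times k$ block of a Haar random element of $U(d)$. Throughout, $k$ and $t$ are positive integers and
\[
n:=kt,\qquad N_{k,t}:=\frac{n!}{k!^{2t}\,t!^{2k}}\;\EE_{M\sim\Gauss k}|\Perm(M)|^{2t}.
\]
Nezami~\cite{Nez} conjectured that $N_{k,t}\leq2$ for $k,t\geq3$, and proved the following lower bound~\cite[Theorem 4.7]{Nez}.

\begin{thm}[Moment lower bound]\label{thm:main}
If $k,t\geq3$, then
\begin{equation}\label{eq:three}
N_{k,t}\geq\frac32+\frac7{6n}-\frac{16}{n^2}+\frac{40}{3n^3}.
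\end{equation}
If $k,t\geq4$, then $N_{k,t}\geq13/8$.
\end{thm}

Since then, Harrow~\cite{Har} has used Weingarten calculus to compare the moments in the two ensembles. Facchi, Mariano, Parisi, Pascazio, and Scardicchio~\cite{FMPPS} have rederived the symmetry $N_{k,t}=N_{t,k}$ and computed saddle-point asymptotics for fixed $t$ and large $k$. The bounds of Theorem~\ref{thm:main} hold uniformly in both parameters, and we know of no proof of them other than the original one.

Our results are as follows.
\begin{itemize}
\item {\bf Gaussian matrices.} We prove Theorem~\ref{thm:main} without a computer. For $k,t\geq4$ the argument gives slightly more, namely $N_{k,t}\geq\frac{13}8+\frac1{24n}$. The same method proves a trace formula for $t=2$ that was guessed in~\cite[Remark 4.3]{Nez}.
\item {\bf Submatrices of unitary matrices.} We give short proofs of the general expansion formula~\cite[Theorem 3.1]{Nez} and of the lower bound~\cite[Theorem 5.2]{Nez}, for all $t$ and all $k\leq d$.
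\end{itemize}
No result of~\cite{Nez} is assumed.

\subsection{The expansion formula}

Let $S_n$ permute the cells of a grid with $k$ rows and $t$ columns. Let $R$ be the subgroup that keeps each cell in its row, and $C$ the subgroup that keeps each cell in its column, so $|R|=t!^k$ and $|C|=k!^t$. As in~\cite{Nez}, the same letters denote the sums of the elements of these subgroups in the group algebra. Put
\[
P:=R/|R|,\qquad Q:=C/|C|.
\]
For a partition $\lambda\vdash n$ with $l(\lambda)$ parts, let $\rho_\lambda$ be the corresponding irreducible representation of $S_n$, and $f^\lambda$ its dimension. When $l(\lambda)\leq d$, let $\WD_\lambda(d)$ be the dimension of the irreducible representation of $U(d)$ with the same label.

\begin{thm}[Expansion formula~\cite{Nez}]\label{thm:exp}
For all $k,t\geq1$ and $d\geq k$,
\begin{align}
N_{k,t}&=\sum_{\lambda\vdash n}f^\lambda\tr\rho_\lambda(PQPQ),\label{eq:gauss}\\
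\EE_{M\sim\Usub dk}|\Perm(M)|^{2t}&=\sum_{\lambda\vdash n,\ l(\lambda)\leq\min(k,t)}\frac1{\WD_\lambda(d)}\Big(\frac{f^\lambda}{n!}\Big)^2\tr\rho_\lambda(RCRC).\label{eq:haar}
\end{align}
\end{thm}

The proof of \eqref{eq:haar} in~\cite{Nez} goes through Howe duality and a character sum over eight permutations. We average a single rank-one projector instead. This is the standard argument behind the Weingarten formula of Collins and \'Sniady~\cite{CS}, and we give it in full.

\subsection{Eigenvectors in place of traces}

From~\cite{Nez} we keep the idea of truncating \eqref{eq:gauss}, and the choice of Young diagrams. The difficulty is to evaluate the retained terms. In~\cite[Sections 4.1--4.4]{Nez} this is done by computing plethysm coefficients and by expressing traces as sums over products of Kostka numbers, or over matrices with prescribed row and column types. The sums are then evaluated by computer.

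For a lower bound it is enough to exhibit eigenvectors of $PQ$. We realize $\rho_\lambda$ in polynomials, where $P$ and $Q$ act by a substitution: each power $z_i^a$ is replaced by the mean $E_a$ of all products of $a$ distinct variables. For example, with $m$ variables,
\[
(z_1-z_2)^2\ \longmapsto\ 2E_2-2E_1^2=-\frac1m\cdot\big(\text{mean of }(z_i-z_j)^2\text{ over }i\neq j\big).
\]
Applying this with $m=t$ and then with $m=k$ gives the eigenvalue $1/n$. Four more identities of this kind and an elementary estimate prove Theorem~\ref{thm:main}.

The substitution itself is classical. It is the symbolic method for binary forms, written in terms of roots; see Kung and Rota~\cite{KR}. It is also a coordinate form of the Foulkes--Howe map, which has been studied by computer on particular grids in~\cite{MN,CIM}. Our contribution is to use it to carry out Nezami's bound by hand for all $k$ and $t$ in the stated ranges.

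\section{Background on representations and polarization}

\subsection{The symmetric and unitary groups}\label{sec:rep}

We use the following standard facts~\cite{FH,Jam}. The representations $\rho_\lambda$ may be taken unitary. Their matrix entries are linearly independent functions on $S_n$. The sum $\sum_\lambda f^\lambda\tr\rho_\lambda(\pi)$ equals $n!$ if $\pi$ is the identity, and $0$ otherwise. For unitary matrices only, we also use Schur--Weyl duality: under $S_n\times U(d)$, the space $(\CC^d)^{\ot n}$ is the direct sum, over $\lambda\vdash n$ with $l(\lambda)\leq d$, of the tensor products of the two irreducible representations labeled by $\lambda$.

We need explicit models for two kinds of diagrams. Attach a variable $x_c$ to each cell $c$, and let $S_n$ permute the variables.
\begin{itemize}
\item Let the variables be scalars. The products $\prod_{i=1}^a(x_{b_i}-x_{c_i})$ on $2a$ distinct cells span a copy of $\rho_{(n-a,a)}$.
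\item Let the variables be points of the plane. Write $\hat x$ for the column vector $(1,x)$ of length three, and put $\Delta(x,x',x''):=\det(\hat x,\hat x',\hat x'')$. The products $\Delta(x_{b_1},x_{b_2},x_{b_3})\Delta(x_{c_1},x_{c_2},x_{c_3})$ on six distinct cells span a copy of $\rho_{(n-4,2,2)}$.
\end{itemize}
We call these products \emph{Specht polynomials}. They are the usual polytabloids~\cite[\S4]{Jam}, once a tabloid is written as the monomial in which a cell $c$ in its $(r+1)$-st row, $r\geq1$, contributes the $r$-th coordinate of $x_c$. The hook length formula gives
\begin{equation}\label{eq:dims}
\begin{aligned}
f^{(n-2,2)}&=\tfrac12n(n-3),& f^{(n-4,4)}&=\tfrac1{24}n(n-1)(n-2)(n-7),\\
f^{(n-3,3)}&=\tfrac16n(n-1)(n-5),\qquad& f^{(n-4,2,2)}&=\tfrac1{12}n(n-1)(n-4)(n-5).
\end{aligned}
\end{equation}

\subsection{Polarization}\label{sec:pol}

Here the variables are either all scalars or all points of the plane. A polynomial is \emph{multi-affine} if it has degree at most one in each variable. Every polynomial $\phi(z)$ of degree at most $m$ has a unique \emph{polarization}: a symmetric multi-affine polynomial $(\pol_m\phi)(z_1,\dots,z_m)$ that equals $\phi(z)$ when all $z_i=z$. Indeed, the distinct $S_m$-averages of multi-affine monomials form a basis of the symmetric multi-affine polynomials, and setting all $z_i=z$ maps this basis bijectively to the monomials of degree at most $m$. For scalars,
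\[
\pol_m z^a=E_a:=\binom ma^{-1}\sum_{1\leq i_1<\dots<i_a\leq m}z_{i_1}\cdots z_{i_a}.
\]
By uniqueness, polarization commutes with translating all variables by the same amount.

\section{From permanents to row and column averages}\label{sec:exp}

In this section we prove Theorem~\ref{thm:exp}. Let $d\geq k$, index the factors of $(\CC^d)^{\ot n}$ by the cells, and let $v=e_1^{\ot t}\ot\dots\ot e_k^{\ot t}$ carry the basis vector $e_i$ throughout row $i$. The number $\langle v,\pi v\rangle$ is $1$ for $\pi\in R$ and $0$ otherwise. Hence
\begin{equation}\label{eq:fourier}
\langle v,\pi v\rangle=\frac1{n!}\sum_{\lambda\vdash n}f^\lambda\tr\rho_\lambda(R\pi)\qquad(\pi\in S_n).
\end{equation}
Let $X$ be a random $d\times d$ matrix with leading $k\times k$ block $M$. Each column of the grid contributes one permanent to $\langle v,CX^{\ot n}v\rangle$, so this inner product is $\Perm(M)^t$. Since $C$ is Hermitian,
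\begin{equation}\label{eq:theta}
\EE|\Perm(M)|^{2t}=\langle v,C\Theta Cv\rangle,\qquad\text{where}\quad\Theta:=\EE\,(X^{\ot n}v)(X^{\ot n}v)^\dagger.
\end{equation}

\begin{proof}[Proof of \eqref{eq:gauss}]
Let $X$ be Gaussian. Its columns are independent, and each column $u$ satisfies Wick's formula $\EE(uu^\dagger)^{\ot t}=\sum_{\pi\in S_t}\pi$. Thus $\Theta=R$. By \eqref{eq:theta} and \eqref{eq:fourier}, the moment equals $\frac1{n!}\sum_\lambda f^\lambda\tr\rho_\lambda(RCRC)$. Multiply by $n!/(|R|^2|C|^2)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:haar}]
Let $X$ be Haar random. Then $\Theta$ commutes with $U^{\ot n}$ for all $U\in U(d)$. By Schur's lemma it has the form $\bigoplus_{l(\lambda)\leq d}\theta_\lambda\ot I$ in the Schur--Weyl decomposition. For every operator $Y$ that commutes with all $U^{\ot n}$, the definition of $\Theta$ gives
\begin{equation}\label{eq:inv}
\langle v,Yv\rangle=\tr(\Theta Y).
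\end{equation}
For $Y=\pi$ the right side is $\sum_{l(\lambda)\leq d}\WD_\lambda(d)\tr[\theta_\lambda\rho_\lambda(\pi)]$. Comparing with \eqref{eq:fourier} and using linear independence, we find
\[
\theta_\lambda=\frac{f^\lambda}{n!\,\WD_\lambda(d)}\,\rho_\lambda(R)\quad\text{if }l(\lambda)\leq d,\qquad\rho_\lambda(R)=0\quad\text{if }l(\lambda)>d.
\]
For $Y=C\Theta C$, equations \eqref{eq:theta} and \eqref{eq:inv} show that the moment is
\[
\tr(\Theta C\Theta C)=\sum_{l(\lambda)\leq d}\frac1{\WD_\lambda(d)}\Big(\frac{f^\lambda}{n!}\Big)^2\tr\rho_\lambda(RCRC).
\]
Finally, the case $d=k$ shows that $\rho_\lambda(R)=0$ when $l(\lambda)>k$. Transposing the grid gives $\rho_\lambda(C)=0$ when $l(\lambda)>t$.
\end{proof}

\section{Permanents of Gaussian matrices}

We first express $PQ$ as a pair of substitutions. We then evaluate them on five polynomials, and insert the resulting eigenvalues into \eqref{eq:gauss}.

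\subsection{Row and column averages as substitutions}

\begin{dfn}
On polynomials of degree at most $m$ in each of the variables $z_1,z_2,\dots$, define a linear map $T_m$ by
\[
T_m\Big(\prod_i\phi_i(z_i)\Big):=\prod_i(\pol_m\phi_i)(z_1,\dots,z_m).
\]
For scalar variables this reads $T_m(z_1^{a_1}z_2^{a_2}\cdots)=E_{a_1}E_{a_2}\cdots$.
\end{dfn}

The polynomial $T_mg$ is symmetric in $z_1,\dots,z_m$, and it does not change when the variables of $g$ are permuted. It is translation invariant whenever $g$ is.

Let $F$ be a multi-affine polynomial in the cell variables $x_{ij}$. Its \emph{row restriction} is obtained by setting $x_{ij}=z_i$ for all $i,j$. Apply Section~\ref{sec:pol} to each row. It shows that every $g(z_1,\dots,z_k)$ of degree at most $t$ in each variable is the row restriction of exactly one $R$-invariant multi-affine polynomial, which we call $g^R$. Permuting cells within rows does not affect the row restriction. Therefore
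\begin{equation}\label{eq:P}
PF=g^R\quad\text{whenever $F$ has row restriction $g$.}
\end{equation}
For $g(z_1,\dots,z_t)$ of degree at most $k$ in each variable, define $g^C$ in the same way using columns.

\begin{lem}\label{lem:sub}
We have $Pg^C=(T_kg)^R$ and $Qg^R=(T_tg)^C$ whenever the left sides are defined. In particular, $PQ\,g^R=(T_kT_tg)^R$.
\end{lem}
\begin{proof}
If $g=\prod_j\phi_j(z_j)$, then $g^C=\prod_j(\pol_k\phi_j)(x_{1j},\dots,x_{kj})$. Its row restriction is $T_kg$, so \eqref{eq:P} gives the first identity. The second follows by transposing the grid.
\end{proof}

\subsection{Five polynomials}

Our test polynomials are
\begin{gather*}
q=(z_1-z_2)^2,\qquad h=(z_1-z_2)^2(z_1-z_3),\\
\alpha=(z_1-z_2)^2(z_3-z_4)^2,\qquad\beta=(z_1-z_2)^4,\qquad\delta=\Delta(z_1,z_2,z_3)^2.
\end{gather*}
The variables are points of the plane in $\delta$, and scalars in the other four. Write $[g]_m$ for the average of $g$ over all permutations of $z_1,\dots,z_m$.

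The next observation, in the spirit of MacMahon's treatment of seminvariants~\cite{Mac}, reduces each scalar calculation to one or two coefficients.

\begin{lem}\label{lem:unit}
A nonzero, symmetric, translation invariant polynomial $g$ in scalar variables contains a monomial in which no exponent equals $1$.
\end{lem}
\begin{proof}
Choose a monomial of $g$ that involves as few variables as possible. Suppose it is $z_iu$, where $u$ does not involve $z_i$. Only the monomials $z_ju$ of $g$ contribute to the coefficient of $u$ in $\sum_j\partial_jg$. If $z_j$ occurs in $u$, then $z_ju$ is absent from $g$, by minimality. The remaining monomials $z_ju$ all have the same nonzero coefficient, by symmetry. So $\sum_j\partial_jg\neq0$, which contradicts translation invariance.
\end{proof}

\begin{lem}\label{lem:five}
For $m\geq3$,
\[
T_mq=-\frac1m[q]_m,\qquad T_mh=\frac2{m^2}[h]_m,\qquad T_m\delta=\frac{m-2}{m^2(m-1)}[\delta]_m,
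\]
and these polynomials are nonzero. For $m\geq4$, the polynomials $[\alpha]_m$ and $[\beta]_m$ are linearly independent, and
\[
T_m\alpha=\frac{(m-2)(m-3)}{m^3(m-1)}[\alpha]_m+\frac2{m^3}[\beta]_m,\qquad T_m\beta=\frac3{m(m-1)}[\alpha]_m.
\]
\end{lem}
\begin{proof}
By the definition of $T_m$,
\begin{align*}
T_mq&=2E_2-2E_1^2,&T_mh&=E_3-3E_1E_2+2E_1^3,\\
T_m\alpha&=(T_mq)^2,&T_m\beta&=2E_4-8E_1E_3+6E_2^2.
\end{align*}
Expanding the first expression gives
\begin{equation}\label{eq:Tq}
T_mq=-\frac2{m^2}\sum_iz_i^2+\frac4{m^2(m-1)}\sum_{i<j}z_iz_j=-\frac1m[q]_m.
\end{equation}
For the other scalar identities, apply Lemma~\ref{lem:unit} to the difference of the two sides. In degree three it suffices to compare the coefficients of $z_1^3$. These are $2/m^3$ in $T_mh$ and $1/m$ in $[h]_m$. In degree four it suffices to compare the following coefficients, where those of $T_m\alpha$ come from squaring \eqref{eq:Tq}:
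\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|cccc}
&[\alpha]_m&[\beta]_m&T_m\alpha&T_m\beta\\\hline
z_1^4&0&\dfrac2m&\dfrac4{m^4}&0\\
z_1^2z_2^2&\dfrac8{m(m-1)}&\dfrac{12}{m(m-1)}&\dfrac{8\big((m-1)^2+2\big)}{m^4(m-1)^2}&\dfrac{24}{m^2(m-1)^2}
\end{array}
\]
The table shows the linear independence. It also gives both identities, because $(m-2)(m-3)+3(m-1)=(m-1)^2+2$.

It remains to treat $\delta$. Expanding both determinants,
\[
\delta=\sum_{\pi,\pi'\in S_3}\sgn(\pi\pi')\prod_{i=1}^3(\hat z_i\hat z_i^{\mathsf T})_{\pi(i),\pi'(i)}.
\]
The entrywise polarization of $\hat z\hat z^{\mathsf T}$ is $H=\frac1{m(m-1)}\sum_{i\neq j}\hat z_i\hat z_j^{\mathsf T}$, so $T_m\delta=6\det H$. By translation invariance we may assume $\sum_iz_i=0$. Let $W$ be the $2\times2$ matrix $\sum_iz_iz_i^{\mathsf T}$. Then $H=\diag\big(1,-\frac{W}{m(m-1)}\big)$ and $\sum_i\hat z_i\hat z_i^{\mathsf T}=\diag(m,W)$. Taking determinants, with the Cauchy--Binet formula for the second matrix, we obtain
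\[
T_m\delta=\frac{6\det W}{m^2(m-1)^2},\qquad\binom m3[\delta]_m=m\det W.
\]
This proves the last identity, and $\det W$ is not identically zero when $m\geq3$.
\end{proof}

\begin{cor}\label{cor:eig}
Let $k,t\geq3$ and $D:=(k-1)(t-1)$. For $\lambda=(n-2,2)$, $(n-3,3)$, and $(n-4,2,2)$, respectively, the operator $\rho_\lambda(PQ)$ has the eigenvalue
\[
\frac1n,\qquad\frac4{n^2},\qquad\frac{\sigma}{n^2},\qquad\text{where}\quad\sigma:=\frac{(k-2)(t-2)}D.
\]
If $k,t\geq4$, then $\rho_{(n-4,4)}(PQ)$ has a two-dimensional invariant subspace on which it acts by $n^{-2}B_kB_t$, where
\[
B_m:=\begin{pmatrix}\frac{(m-2)(m-3)}{m(m-1)}&\frac{3m}{m-1}\\[4pt]\frac2m&0\end{pmatrix}.
\]
\end{cor}
\begin{proof}
Let $g$ be one of the five polynomials, with $\alpha$ and $\beta$ allowed only when $k,t\geq4$. It is a product of differences or of two determinants. It uses at most $k$ variables, each in at most $t$ factors. Replace the occurrences of $z_i$ by distinct cell variables from row $i$. The result is a Specht polynomial $F$ with row restriction $g$, so $g^R=PF$ lies in the corresponding model from Section~\ref{sec:rep}. The same holds after permuting $z_1,\dots,z_k$, and hence for $([g]_k)^R$.

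Now use Lemma~\ref{lem:sub}, and then Lemma~\ref{lem:five} with $m=t$ and with $m=k$. Recall that $T_m$ ignores any averaging of its input. The polynomials $q,h,\delta$ give the three eigenvectors, and $\alpha,\beta$ give a basis of the invariant subspace.
\end{proof}

\subsection{Proof of the moment lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\rho_\lambda(P)$ and $\rho_\lambda(Q)$ are orthogonal projectors, $\rho_\lambda(PQ)$ has the same eigenvalues as the Hermitian operator $\rho_\lambda(PQP)$. So $\tr\rho_\lambda(PQPQ)$ is a sum of squares of real eigenvalues, and dropping any of them from \eqref{eq:gauss} leaves a lower bound.

For $k,t\geq3$, keep the trivial representation and the first two eigenvalues of Corollary~\ref{cor:eig}. By \eqref{eq:dims},
\[
N_{k,t}\geq1+\frac{n(n-3)}2\cdot\frac1{n^2}+\frac{n(n-1)(n-5)}6\cdot\frac{16}{n^4}=\frac32+\frac7{6n}-\frac{16}{n^2}+\frac{40}{3n^3}.
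\]
This is \eqref{eq:three}.

Now let $k,t\geq4$, and put $\tau:=\tr(B_kB_t)$. Since $\det B_m=-6/(m-1)$, we have $\tr[(B_kB_t)^2]=\tau^2-72/D$. Also $f^{(n-4,2,2)}\geq2f^{(n-4,4)}$ by \eqref{eq:dims}. The two remaining diagrams therefore add at least
\begin{equation}\label{eq:four}
\frac\gamma{24}\Big(\tau^2+2\sigma^2-\frac{72}D\Big),\qquad\text{where}\quad\gamma:=\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)\Big(1-\frac7n\Big).
\end{equation}
Set $s:=k+t\geq8$ and $y:=(s-3)/D$. Using $D=n-s+1$, we have
\[
\sigma=1-y,\qquad1+2y=\frac{n+s-5}D\geq\frac nD.
\]
Multiplying the two matrices gives
\begin{align*}
nD\tau&=(k-2)(k-3)(t-2)(t-3)+6k^2(t-1)+6t^2(k-1)\\
&=n(n+s-5)+30D+6.
\end{align*}
Thus $\tau\geq1+2y+30/n$. When we square and add, the terms linear in $y$ cancel:
\[
\tau^2+2\sigma^2\geq(1+2y)^2+\frac{60}D+\frac{900}{n^2}+2(1-y)^2=3+6y^2+\frac{60}D+\frac{900}{n^2}.
\]
By the AM--GM inequality, $D\leq(s-2)^2/4$. Hence $6y^2D\geq24\big(\frac{s-3}{s-2}\big)^2\geq24\cdot\frac{25}{36}>15$. The bracket in \eqref{eq:four} is therefore at least $3+3/D+900/n^2$. As $D\leq n$, the quantity \eqref{eq:four} is at least
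\[
\frac\gamma8\Big(1+\frac1n\Big)+\frac{75\gamma}{2n^2}\ \geq\ \frac18\Big(1-\frac9n\Big)+\frac{16}{n^2}.
\]
In the last step we used $n\geq16$, which gives $\gamma\geq\frac{15\cdot14\cdot9}{16^3}>0.46$ and $\gamma(1+\frac1n)=(1-\frac1{n^2})(1-\frac9n+\frac{14}{n^2})\geq1-\frac9n$. Adding this contribution to the right side of \eqref{eq:three},
\[
N_{k,t}\geq\frac32+\frac18+\frac7{6n}-\frac9{8n}=\frac{13}8+\frac1{24n}.\qedhere
\]
\end{proof}

\subsection{Exact traces for \texorpdfstring{$t=2$}{t=2}}

The following formula is not needed for Theorem~\ref{thm:main}. It was checked numerically and left unproved in~\cite[Remark 4.3]{Nez}.

\begin{cor}
Let $t=2$ and $0\leq a\leq k$. Then $\tr\rho_{(2k-a,a)}(RC)$ vanishes for odd $a$, and equals $2^{k-a}k!^2\binom a{a/2}\big/\binom k{a/2}$ for even $a$.
\end{cor}
\begin{proof}
Put $g=(z_1-z_2)^a$. The column restriction of a Specht polynomial is $0$ or $\pm g$, and $g$ occurs. So the image of $Q$ is spanned by $g^C$. By Lemma~\ref{lem:sub}, the trace of $QP$ is the scalar $\mu$ with $T_2T_kg=\mu g$.

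Evaluate this identity at $(z_1,z_2)=(1,-1)$, where $T_2$ replaces each first power by $0$ and each square by $-1$. Only products of squares in $T_kg=\sum_i(-1)^i\binom aiE_iE_{a-i}$ survive. For odd $a$ there are none. For $a=2b$ there are $\binom kb$ of them, each with coefficient $(-1)^b\binom ab\binom kb^{-2}$ and value $(-1)^b$. Hence $2^a\mu=\binom ab/\binom kb$. Multiply by $|R||C|=2^kk!^2$.
\end{proof}

\section{Permanents of submatrices of unitary matrices}

The operator $\Theta$ also gives the lower bound of~\cite[Theorem 5.2]{Nez}, by the trace and rank argument familiar from the Welch bounds~\cite{Wel}.

\begin{cor}
Let $k\leq d$, and let $(a,b)$ be either $(k,t)$ or $(t,k)$. Then
\[
\EE_{M\sim\Usub dk}|\Perm(M)|^{2t}\geq\frac1{\dim\Sym^a(\Sym^b\CC^d)}=\binom{\binom{d+b-1}b+a-1}a^{-1}.
\]
\end{cor}
\begin{proof}
Take $\Theta$ from the Haar case of Section~\ref{sec:exp}. The operator $A=\Theta^{1/2}C\Theta^{1/2}$ is positive semidefinite. By \eqref{eq:inv}, $\tr A=\langle v,Cv\rangle=|R\cap C|=1$. So the moment, which equals $\tr(A^2)$, is at least $1/\rank A$.

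This rank is the dimension of the span of the vectors $Q(u_1^{\ot t}\ot\dots\ot u_k^{\ot t})$ with $u_1,\dots,u_k$ orthonormal. Read by columns, each such vector is the $t$-th tensor power of an element of $\Sym^k\CC^d$, so it lies in $\Sym^t(\Sym^k\CC^d)$. Since $C$ contains the permutations of whole rows, the vector also lies in the image under $Q$ of $\Sym^k(\Sym^t\CC^d)$, read by rows. Both dimensions therefore bound the rank.
\end{proof}

\section{Summary and open questions}

Polarization turns the row and column averages of a grid into substitutions. Five identities for these substitutions suffice to prove Nezami's Gaussian moment bounds in their full ranges. We close with two questions that this argument does not answer.
\begin{itemize}
\item As $k,t\to\infty$, the terms we kept with $0$, $2$, and $4$ boxes below the first row tend to $1$, $\frac12$, and $\frac18$. These are the first three terms of the series for $e^{1/2}$. Is $N_{k,t}\geq e^{1/2}$ for all $k,t\geq4$?
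\item Exhibiting a few eigenvectors gives only lower bounds. Can the maps $T_m$ be estimated in all degrees well enough to prove the conjecture of~\cite{Nez} that $N_{k,t}\leq2$ for $k,t\geq3$?
\end{itemize}

\end{document}
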